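# The optimal depth of single-observable tomography with number-conserving random circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ohliger, Nesme and Eisert proposed to reconstruct the state of atoms on $k$ lattice sites by applying a number-conserving random circuit of depth $O(k^2\log k)$ and recording the expectation value of one observable. We determine how far this depth can be improved, for open chains with fixed local dimension and filling bounded away from empty and full. For Haar-random number-conserving gates and the nearest-neighbour time-of-flight observable, stable reconstruction, in the sense of a constant lower frame bound, sets in at depth $\Theta(k^2\log k)$. The approximate tight frame required by the original argument appears only at depth $\Theta(k^3)$. Both upper bounds hold for every observable and every gate ensemble with a two-site second-moment gap. For incoherent observables we obtain compressed sensing at depth $O(k^2\log k)$, where spectral-gap arguments give $O(k^3)$. For the same ensembles and depth $n\le ck^2$, we exhibit two orthogonal pure states that take $\exp(\Omega(k^3/n))$ copies to distinguish, even with site-resolved readout.

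## I. Introduction

Experiments with cold atoms give easy access to very few observables. Ohliger, Nesme and Eisert [1] showed that one can be enough, provided that a known random circuit acts before the measurement. If the circuit is a sufficiently accurate unitary 2-design, the evolved observables form an approximate tight frame, and quantum compressed sensing [2,3] applies. Their depth bound is $O(k^2\log k)$. They assert the same bound for number-conserving gates, the case needed in an optical lattice, by decomposing into blocks of fixed particle number.

Without a conservation law, the constant spectral gap of Haar-random parallel circuits [4] and the light cone settle the depth at $\Theta(k)$ for a local observable. With one, the situation is different, because part of an evolving operator stays in diffusive density modes [5]. Hearth, Flynn, Chandran and Laumann [6] bounded the gap by $O(k^{-2})$, so the constant-gap argument of Ref. [1] does not carry over. They also obtained a lower bound of order $k^2\log k$ on the design depth. Polynomial design bounds for structured ensembles appear in Ref. [7], and a diffusive speed limit for covariant codes in Ref. [8].

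The closest result is due to Yada [9], who proved that the gap is $\Theta(k^{-2})$ for Haar-random gates on qubits. Since Ref. [1] needs an exponentially small design error, this yields tomography at depth $O(k^3)$. Lower bounds for designs, on the other hand, do not show that tomography fails.

We prove that the depth announced in Ref. [1] is correct and, for Haar gates, optimal, although the tight frame on which it was based does not exist at that depth. Throughout, the local dimension is fixed and the filling is bounded away from empty and full.

1. For all gates with a two-site second-moment gap and all observables, depth $O(k^2\log k)$ gives a constant lower frame bound (Theorem 2). For incoherent observables, this alone suffices for compressed sensing (Theorem 1).
2. For the same gates and depth $n\le ck^2$, occupation-number readout needs $\exp(\Omega(k^3/n))$ copies to distinguish two explicit pure states (Theorem 3).
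3. For Haar gates and incoherent few-body observables, the lower frame bound is still at most $\exp(-ck^{1/20})$ at depth $k^2\log k/200$ (Theorem 4).
4. For Haar gates and observables with a non-negligible nearest-neighbour component, a constant upper frame bound requires depth $\Theta(k^3)$ (Theorem 5).

The main step is to show that every traceless operator is scrambled, in trace norm, at depth $O(k^2\log k)$. No estimate of the maximal eigenvalue can show this, by item 4. We instead reduce the second moment of the circuit to two classical lattice gases and follow the spectrum of the evolving ensemble through all scales.

Section II fixes the setting and removes the tightness requirement from compressed sensing. Section III proves the upper bound on the depth, and Section IV the lower bounds. Section V applies them to optical lattices, and Section VI concludes.

## II. Tomography with a single evolved observable

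### A. Number-conserving circuits and frame bounds

Consider an open chain with an even number $k$ of sites, each holding between $0$ and $Q\ge1$ particles. Fix the total number $N$, with $\alpha\le N/(Qk)\le1-\alpha$ for some $\alpha>0$. Let $\Omega$ be the set of occupation patterns with $N$ particles, and put
$$\mathcal H=\mathbb C^\Omega,\qquad d=|\Omega|=e^{\Theta(k)},\qquad D=d^2-1 .$$

Constants $c,C>0$ depend only on $Q$, $\alpha$ and the parameter $\gamma$ below, and may change from line to line. We always take $k$ larger than such a constant. Logarithms are natural unless a base is shown. We write $\|\cdot\|_p$ for Schatten norms and $\|\cdot\|$ for the Euclidean or Frobenius norm.

Let $\mu$ be the truncated geometric distribution on $\{0,\dots,Q\}$ with mean $N/k$, and let $\chi$ be its variance. The measure $\mu^{\otimes k}$ is constant on $\Omega$. We use the local limit theorem [10] in the following form. If $k$ independent variables on $\{0,\dots,Q\}$ have all probabilities bounded below by a constant, their sum takes any given integer value within $\sqrt k$ of its mean with probability at least $c/\sqrt k$.

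We regard $\mathcal V=\mathcal B(\mathcal H)$ as a Hilbert space with product $(X,Y)=\operatorname{Tr}X^\dagger Y$. Its vectors are written $|X)$, and $|x,y)$ stands for $|x\rangle\langle y|$. The traceless subspace is $\mathcal V_0$, with projection $I_0$.

A gate $u$ acts unitarily on $\mathcal V$ by $X\mapsto u^\dagger Xu$, and hence by conjugation on $\mathcal B(\mathcal V)$. Let $P_{ij}$ be the average of the latter action over the Haar measure on number-conserving unitaries of sites $i,j$. We call these *Haar gates*. The map $P_{ij}$ is an orthogonal projection.

**Definition 1 (Gapped gates).** A measure $\nu$ on number-conserving two-site unitaries is *gapped* if its averaged action $P_\nu$ on two sites obeys $\|P_\nu-P_{12}\|_\infty\le1-\gamma$ for some $\gamma>0$.

Every measure that is universal for this group in the sense of Ref. [1], and invariant under inversion, is gapped. Indeed, $P_\nu$ is then Hermitian. An eigenvector with eigenvalue $\pm1$ is preserved up to sign by a dense subgroup, and is therefore invariant, as the group is connected.

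The circuit is that of Ref. [1]. Each step selects either the bonds $(1,2),(3,4),\dots$ or the bonds $(2,3),(4,5),\dots$ with probability $1/2$, and applies independent gates from $\nu$ to them. Let $\mathcal G$ be the averaged action of one step on $\mathcal B(\mathcal V)$. It is a channel that fixes $I_0$ and $|\mathbb 1)(\mathbb 1|$.

**Definition 2 (Frame bounds).** Let $w$ be a traceless observable with $\|w\|=1$, and let $w_U=U^\dagger wU$ for a circuit $U$ of depth $n$. The *induced measure* picks $\mathbb 1/\sqrt d$ with probability $d^{-2}$, and $w_U$ otherwise. Its sampling operator is
$$\mathcal W_n=D\,\mathcal G^n\big(|w)(w|\big)+|\mathbb 1)(\mathbb 1|/d .$$
The *frame bounds* $\kappa_-(n)\le1\le\kappa_+(n)$ are its extreme eigenvalues on $\mathcal V_0$.

All observables $w$ below are traceless and normalized. Since $\mathcal G$ is positive and fixes $I_0$, both bounds move monotonically towards one. Define the *contrast* of two states as
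$$D\;\mathbb E\,(w_U,\rho-\rho')^2/\|\rho-\rho'\|^2 .$$
It equals one for a Haar-random unitary on $\mathcal H$, and its minimum over all pairs of states is $\kappa_-(n)$. Thus $\kappa_-$ measures the worst-case loss of signal.

### B. Compressed sensing without tightness

Reference [1] requires $\|\mathcal W_n-\mathbb 1\|_\infty\le1/(8\sqrt r)$ for states of rank $r$. The upper half of this condition can be dropped. We use the golfing scheme of Gross [2], preconditioned as in Ref. [11]. One-sided conditions for sparse vectors appear in Ref. [12].

**Theorem 1 (Compressed sensing from a lower frame bound).** Suppose $\|w\|_\infty^2\le\lambda/d$ and $\kappa_-(n)\ge\kappa>0$. Let $\rho$ be a state of rank $r$, and draw $m\ge C\kappa^{-1}\lambda rd\log^2d$ observables $w_i$ independently from the induced measure. With probability at least $1-1/d$, the state $\rho$ is the unique minimizer of $\|\sigma\|_1$ among Hermitian $\sigma$ with $(w_i,\sigma)=(w_i,\rho)$ for all $i$.

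*Proof:* For a batch of $m_0$ observables and a fixed Hermitian $X$, put
$$\mathcal A(X)=\frac{d^2}{m_0}\sum_i(w_i,\mathcal W_n^{-1}X)\,w_i .$$
Its mean is $X$, and $d^2\,\mathbb E(w_i,\mathcal W_n^{-1}X)^2\le\|X\|^2/\kappa$. For Hermitian $A_i$ and random signs $\epsilon_i$, the matrix Khintchine inequality [13] states that $\mathbb E\|\sum\epsilon_iA_i\|_\infty\le(2\log(2d)\|\sum A_i^2\|_\infty)^{1/2}$. After symmetrization it gives
$$\mathbb E\|\mathcal A(X)-X\|_\infty\le2\sqrt{\frac{2\lambda d\log(2d)}{\kappa m_0}}\;\|X\| .$$
Take $m_0=\lceil C\kappa^{-1}\lambda rd\log d\rceil$. With probability at least $1/2$ the batch *succeeds*, meaning that $\|\mathcal A(X)-X\|_\infty\le\|X\|/(8\sqrt r)$.

Let $\Pi$ project onto the support of $\rho$. Write $Y_\perp=(1-\Pi)Y(1-\Pi)$ and $Y_T=Y-Y_\perp$, so that $\|Y_T\|\le\sqrt{2r}\,\|Y\|_\infty$. Starting from $X_0=X=X_T$, iterate $X_{l+1}=X_l-\mathcal A(X_l)_T$ with fresh batches, discarding failures. After $L=\lceil\log_2(2d^2)\rceil$ successes, $Y=\sum_{l<L}\mathcal A(X_l)$ lies in the span of the $w_i$ and obeys
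$$\|Y_T-X\|\le\frac{\|X\|}{2d^2},\qquad\|Y_\perp\|_\infty\le\frac{\|X\|}{4\sqrt r}.$$
With $C\log d$ batches this fails with probability at most $d^{-4}$. By a union bound we may assume that it works for $X=\Pi$ and for an orthonormal basis of the Hermitian matrices with $X=X_T$.

Let $\Delta$ be Hermitian and orthogonal to all $w_i$. For each of these $X$,
$$|(X,\Delta)|\le\|X\|\Big(\frac{\|\Delta_T\|}{2d^2}+\frac{\|\Delta_\perp\|_1}{4\sqrt r}\Big).$$
The basis elements give $\|\Delta_T\|\le d\|\Delta_\perp\|_1/2$. Then $X=\Pi$ gives $|(\Pi,\Delta)|\le\|\Delta_\perp\|_1/2$. By pinching, $\|\rho+\Delta\|_1\ge1+(\Pi,\Delta)+\|\Delta_\perp\|_1$, which exceeds one unless $\Delta=0$. ∎

The same hypotheses control shot noise. Let $y_i$ be a single outcome with mean $(w_i,\rho)$ and $y_i^2\le\lambda/d$. The estimator $d^2m^{-1}\sum_iy_i\mathcal W_n^{-1}w_i$ is unbiased, and its mean squared Frobenius error is at most
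$$\frac{\lambda d}{m}\operatorname{Tr}\mathcal W_n^{-1}\le\frac{\lambda d^3}{\kappa m}.\tag{1}$$

## III. Lower frame bounds from random quantum circuits

**Theorem 2 (Scrambling and stability).** Let $\nu$ be gapped, $0<\varepsilon<1$, and $n\ge Ck^2\log k\,\log(2/\varepsilon)$. Then every density operator $\sigma$ on $\mathcal V_0$ obeys
$$\|\mathcal G^n(\sigma)-I_0/D\|_1\le\varepsilon,\tag{2}$$
and $\kappa_-(n)\ge1-\varepsilon$ for every observable $w$.

The proof occupies this section.

### A. A classical lattice gas

For a function $g$ on $\Omega$, let $R_{ij}g$ be its average over the patterns that agree outside $\{i,j\}$. Put $\mathcal D_{ij}(g)=\|g-R_{ij}g\|^2$. Let $\bar g$ denote the mean of $g$, and $H$ the Shannon entropy.

**Lemma 1 (Mean-field inequalities).**

(a) For any $k\ge2$ and any particle number, $\|g-\bar g\|^2\le\frac Ck\sum_{i<j}\mathcal D_{ij}(g)$.

(b) Under our assumption on the filling, every probability distribution $p$ on $\Omega$ obeys
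$$\log d-H(p)\le\frac Ck\sum_{i<j}\mathcal D_{ij}(\sqrt p)+C\log k .$$

Part (a) uses Caputo's reduction to three sites [14]. Part (b) is a mean-field relative of Yau's logarithmic Sobolev inequality [15]. Allowing the term $C\log k$ makes a short proof possible.

*Proof of (a):* Let $L=\sum_{i<j}(1-R_{ij})$, and let $L_\tau$ be the same sum within a triple $\tau$. Suppose that the nonzero eigenvalues of $L_\tau$ are at least $1+c$. Projections on disjoint pairs commute, and each pair lies in $k-2$ triples. Hence
$$L^2\ge\sum_\tau L_\tau^2-(k-3)L\ge\big(1+c(k-2)\big)L .$$
The kernel of $L$ consists of the constants, so (a) follows.

It remains to treat three sites with total $s$, of which there are finitely many cases. Here $R_{23}$ is the conditional expectation given $x_1$, and likewise for the other pairs. Let $\Theta f(a)=\mathbb E[f(x_2)\mid x_1=a]$. On mean-zero functions, $R_{12}+R_{13}+R_{23}$ has the same nonzero spectrum as the $3\times3$ block matrix with diagonal blocks $1$ and off-diagonal blocks $\Theta$. Its eigenvalues are $1+2\vartheta$ and $1-\vartheta$, where $\vartheta$ is an eigenvalue of $\Theta$ on mean-zero functions. We need $-1<\vartheta<1/2$.

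Given $x_1=a$, the variable $x_2$ is uniform on $[0,Q]\cap[s-a-Q,s-a]$. Raising $a$ by one lowers exactly one endpoint by one. Summation by parts gives
$$\Theta f(a+1)-\Theta f(a)=-\tfrac12\sum_bT(a,b)\big(f(b+1)-f(b)\big).$$
Here $T$ is stochastic, and $T(a,b)>0$ exactly for $b\in[0,Q-1]\cap[s-a-Q-1,s-a-1]$. The point of $[0,Q-1]$ nearest to $s-Q-1$ indexes a strictly positive column. So $-1$ is not an eigenvalue of $T$, and $-1/2\le\vartheta<1/2$.

*Proof of (b):* For a distribution $z$ on $\{0,\dots,Q\}$ and $0\le a,b<Q$, put $r_{ab}(z)=z_{a+1}z_b-z_az_{b+1}$. We first show that
$$\|z-\mu\|\le C\eta,\qquad\eta=|\operatorname{mean}(z)-N/k|+\max_{a,b}|r_{ab}(z)| .\tag{3}$$
We may assume that $\eta$ is small, so that $1-z_0$ and $1-z_Q$ are at least $\alpha/2$. Summing $r_{ab}$ over $b$ gives $z_{a+1}(1-z_Q)=z_a(1-z_0)+O(\eta)$. Thus $z$ is within $O(\eta)$ of a truncated geometric law with ratio in $[\alpha/2,2/\alpha]$. On that interval the derivative of the mean with respect to the ratio is bounded below. This proves (3).

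The quantity $\log d-H(p)$ is at most the relative entropy of $p$ to $\mu^{\otimes k}$. Expand the latter by the chain rule, revealing the sites in uniformly random order. Consider the step at which a set $S$ of $s\ge2$ sites remains, and condition on the revealed values. Let $g^2$ be the conditional law, $z$ the empirical distribution of $x$ on $S$, and $\Delta$ the average of $\mathcal D_{ij}(g)$ over pairs in $S$.

The marginals $p_i$ of $g^2$ obey $\|p_i-p_j\|^2\le C\mathcal D_{ij}(g)$, because $R_{ij}g$ is invariant under exchanging $i$ and $j$. Their average over $S$ is $\mathbb Ez$. Bounding relative entropy by the chi-square divergence, this step contributes at most
$$C\operatorname{avg}_{i\in S}\|p_i-\mu\|^2\le C\Delta+C\,\mathbb E\|z-\mu\|^2 .\tag{4}$$

Fix $r=r_{ab}(z)$. Let $f_{ij}$ be the indicator of $(x_i,x_j)=(a+1,b)$ minus that of $(x_i,x_j)=(a,b+1)$. Then $R_{ij}f_{ij}=0$. Both $\operatorname{avg}_{i\ne j}f_{ij}$ and $\tilde r=R_{ij}r$ equal $r+O(1/s)$. Moreover,
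$$|\mathbb E\,\tilde rf_{ij}|=\Big|\sum_x\big(g^2-(R_{ij}g)^2\big)\tilde rf_{ij}\Big|\le2\sqrt{\mathcal D_{ij}(g)}\,\|g\tilde r\| .$$
Averaging over pairs gives $\mathbb Er^2\le2\sqrt{\Delta\,\mathbb Er^2}+C/s$, so $\mathbb Er^2\le C\Delta+C/s$.

Now average over the revealed values and over $S$. Then $\Delta$ becomes $\binom k2^{-1}\sum_{i<j}\mathcal D_{ij}(\sqrt p)$. Sampling without replacement gives $\mathbb E(\operatorname{mean}(z)-N/k)^2\le C/s$. Insert these bounds into (3) and (4), and sum over $s$. The step $s=1$ costs only a constant. ∎

For functions on $\Omega^2$ we put $\mathcal D_{ij}(g)=\|g-(R_{ij}\otimes R_{ij})g\|^2$. This dominates the form in either variable alone. Both parts of the lemma therefore hold on $\Omega^2$, with $\log d$ replaced by $\log d^2$. For (b), use $H(x,y)\ge H(x|y)+H(y|x)$.

### B. Reduction of the second moment to two lattice gases

For $F\in\mathcal B(\mathcal V)$, define
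$$e_{ij}(F)=\|F-P_{ij}F\|^2,\qquad\mathcal E(F)=\sum_le_{l,l+1}(F).$$
The swap of sites $i,j$ fixes $P_{ij}F$, so it moves $F$ by at most $2\sqrt{e_{ij}(F)}$. Carrying site $i$ next to site $j$ by adjacent swaps, and using Cauchy–Schwarz, gives
$$e_{ij}(F)\le4(j-i)\sum_{i\le l<j}e_{l,l+1}(F).\tag{5}$$

For $\omega=(x,y;x',y')\in\Omega^4$, write $F(\omega)=(x,y|F|x',y')$. Two families of entries are distinguished:
$$g_A(x,y)=F(x,y;x,y),\qquad g_B(x,x')=F(x,x;x',x').$$
The first is the diagonal of $F$. The second is the compression of $F$ to the operators that are diagonal in the occupation basis.

**Lemma 2 (Comparison).** Put $\tilde{\mathcal E}=\mathcal E(F)+e^{-ck}\|F\|^2$. Then
$$\|F\|^2\le\|g_A\|^2+\|g_B\|^2+Ck\tilde{\mathcal E}.\tag{6}$$
For $g=g_A$ or $g=g_B$, and every $L\ge1$,
$$\sum_{0<j-i\le L}\mathcal D_{ij}(g)\le C(L^3+k)\tilde{\mathcal E}.\tag{7}$$

*Proof:* Say that site $i$ has *type A* if $(x_i,y_i)=(x'_i,y'_i)$, and *type B* if $x_i=y_i$ and $x'_i=y'_i$. It is *neutral* if it has both types. Let $|\omega|$ count the non-neutral sites. Call $\omega$ *mixed* if its sites are neither all of type A nor all of type B.

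Let $u,v,u',v'$ be the restrictions of $x,y,x',y'$ to sites $i,j$, and let $|u|$ be the particle number of $u$. Under two-site gates, the blocks of operators between different number sectors are irreducible, as are the traceless operators within a sector. These representations are nontrivial and mutually inequivalent, while the sector projections are invariant. By Schur's lemma,
$$P_{ij}F(\omega)=A_{|u|,|v|}\,\delta_{uu'}\delta_{vv'}+B_{|u|,|u'|}\,\delta_{uv}\delta_{u'v'},\tag{8}$$
with coefficients that depend on the other sites. In particular, $P_{ij}F$ vanishes unless $i$ and $j$ share a type. This annihilation of unlike types is also the encounter mechanism of Ref. [9].

Call a pair of neutral sites *active* if its occupation $u$ is neither $(0,0)$ nor $(Q,Q)$. For each such $u$, fix $\tilde u\ne u$ with $|\tilde u|=|u|$. Obtain $\omega^A$ and $\omega^B$ from $\omega$ by replacing $(u,u;u,u)$ with $(u,\tilde u;u,\tilde u)$ and $(u,u;\tilde u,\tilde u)$, respectively. Both have $|\omega|+2$ non-neutral sites, and (8) gives
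$$P_{ij}F(\omega)=P_{ij}F(\omega^A)+P_{ij}F(\omega^B).\tag{9}$$

*Step 1: mixed entries.* Let $F_i$ be the restriction of $F$ to those $\omega$ whose leftmost site not of type A is $i$. Gates to the right of $i$ commute with this restriction. Hence $\mathcal E_i=\sum_{l>i}e_{l,l+1}(F_i)$ obeys $\sum_i\mathcal E_i\le\mathcal E(F)$.

For $j\ge i$, let $w_{ij}$ be the squared norm of $F_i$ on the entries where site $j$ is not of type B. By (8), $w_{i,i+1}\le e_{i,i+1}(F)$. Likewise, $w_{ii}$ is at most $e_{l,l+1}(F)$ for any bond containing $i$. For $j>i+1$, swap sites $i+1$ and $j$ and use (5) to get $w_{ij}\le2w_{i,i+1}+Ck\mathcal E_i$. Thus $\sum_{j\ge i}w_{ij}\le Ck^2\mathcal E(F)$, where the sum runs over both indices.

The reflected argument covers all sites up to the rightmost site not of type A. Together the two arguments count every site not of type B. Exchanging A and B and adding, we obtain
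$$\sum_{\omega\text{ mixed}}|\omega|\,|F(\omega)|^2\le Ck^2\mathcal E(F).\tag{10}$$

*Step 2: nearly neutral entries.* Let $p_m=\sum_{|\omega|=m}|F(\omega)|^2$. At least $\alpha k$ sites of $x$ are nonempty, and at least $\alpha k$ are not full. So for $\delta\le\alpha/4$, every $\omega$ with $|\omega|\le2\delta k$ has at least $ck^2$ active pairs.

Square (9), replace $P_{ij}F$ by $F$, and sum over $\omega$ and its active pairs. For a given pair, the maps $\omega\mapsto\omega^A$ and $\omega\mapsto\omega^B$ are injective. Hence, for $m\le2\delta k$,
$$ck^2p_m\le C(m+2)^2p_{m+2}+\epsilon_m,\qquad\sum_m\epsilon_m\le C\sum_{i<j}e_{ij}(F)\le Ck^3\mathcal E(F).$$
Choose $\delta$ so small that this implies $p_m\le p_{m+2}/2+C\epsilon_m/k^2$. Iterating $\lfloor\delta k/2\rfloor$ times gives $\sum_{m\le\delta k}p_m\le Ck\tilde{\mathcal E}$.

Let $\mathcal Z$ be the set of $\omega$ that are mixed or have $|\omega|\le\delta k$. Together with (10), we have shown
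$$\sum_{\omega\in\mathcal Z}|F(\omega)|^2\le Ck\tilde{\mathcal E},\tag{11}$$
which proves (6).

*Step 3: the classical forms.* Fix $i,j$ and take the diagonal of $P_{ij}F$. At each diagonal entry $\omega$ where $i,j$ is an active pair, subtract $P_{ij}F(\omega^B)$. By (8), the result is invariant under $R_{ij}\otimes R_{ij}$. Therefore
$$\mathcal D_{ij}(g_A)\le Ce_{ij}(F)+C\sum_\omega|F(\omega^B)|^2,$$
with the sum over those entries.

In $\omega^B$, exactly the sites $i,j$ fail to have type A. So $\omega^B$ determines both the pair and $\omega$. It lies in $\mathcal Z$, since it is either mixed or has just two non-neutral sites. Summing over pairs and using (5) and (11) proves (7) for $g_A$. For $g_B$, exchange A and B. ∎

We next pass from single bonds to parallel layers. Let $\Pi_e,\Pi_o$ be the products of the $P_{l,l+1}$ over the two layers, and put
$$\mathcal K(F)=\|F-\Pi_eF\|^2+\|F-\Pi_oF\|^2 .$$
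A layer of gates from $\nu$ is the identity on the range of its Haar projection, and has norm at most $1-\gamma$ on the orthogonal complement. By convexity,
$$\|F\|^2-\|\mathcal GF\|^2\ge c\,\mathcal K(F).\tag{12}$$
Furthermore, $F'=\Pi_o\Pi_eF$ satisfies
$$\|F-F'\|^2\le2\mathcal K(F),\qquad\mathcal E(F')\le4\mathcal K(F).\tag{13}$$

The first bound in (13) is the triangle inequality. The second is the detectability argument of Ref. [16]. Apply the factors of $\Pi_o$ to $\Pi_eF$ from left to right, obtaining $X_0,X_1,\dots$. Let $P$ be a factor of $\Pi_e$ whose neighbours are factors number $l+1,\dots,l'$. Then $PX_l=X_l$, and $P$ commutes with the later factors. Hence
$$\|(1-P)F'\|^2\le\|X_l-X_{l'}\|^2=\|X_l\|^2-\|X_{l'}\|^2 .$$
The sum over $P$ is at most $2\|(1-\Pi_o)\Pi_eF\|^2\le4\mathcal K(F)$.

If $F$ is traceless and supported on $\mathcal V_0$, then so is $F'$, and its functions $g_A,g_B$ have mean zero. Lemma 1(a), Lemma 2 with $L=k$, and (12), (13) now give
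$$\|F\|^2\le Ck^2\mathcal K(F),\qquad\|\mathcal G^nF\|\le e^{-cn/k^2}\|F\| .\tag{14}$$
For Haar gates on qubits, this gap bound is contained in Ref. [9]. We need more than the gap.

### C. Mixing scale by scale

Let $J=\log_2D$ and $j_*=\lfloor J-C_0\log k\rfloor$, with $C_0$ a large constant.

**Lemma 3 (Relaxation at a given rank).** Let $1\le j\le j_*$. Suppose $0\le F\le I_0$, $\operatorname{rank}F\le2^{j+1}$ and $\|F\|^2\ge2^{j-1}/k^2$. Then $\|F\|^2\le T_j\,\mathcal K(F)$, where
$$T_j=Ck^2\Big(\frac1{J-j}+\min\Big\{1,\frac{\log^2k}{j^2}\Big\}\Big).$$
These times satisfy $\sum_{j\le j_*}T_j\le Ck^2\log k$.

*Proof:* Put $\eta=\mathcal K(F)/\|F\|^2$. Since $(\operatorname{Tr}F)^2\le2^{j+1}\|F\|^2\le D\|F\|^2/2$, applying (14) to $F-(\operatorname{Tr}F)I_0/D$ gives $\eta\ge c/k^2$. This settles $j\le C_1\log k$ for any fixed $C_1$. As $J=O(k)$, we may also assume $\eta\le c_0/k$ with $c_0$ small.

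Let $g_A,g_B$ belong to $F'=\Pi_o\Pi_eF$. We have $0\le F'\le I_0$ and $\operatorname{Tr}F'=\operatorname{Tr}F$. By (13), Lemma 2 applies to $F'$ with $\tilde{\mathcal E}\le C\eta\|F\|^2$. By (6), one of $g_A,g_B$ has squared norm at least $\|F\|^2/3$.

Suppose it is $g_A$. This function is nonnegative and sums to $\operatorname{Tr}F$. The distribution $p=g_A^2/\|g_A\|^2$ therefore has
$$H(p)\le2\log\sum\sqrt p\le\log(3\cdot2^{j+1}).$$
Lemma 1(b) and (7) with $L=k$ give $J-j\le Ck^2\eta+C\log k$. For $C_0$ large, $\eta\ge c(J-j)/k^2$.

Suppose it is $g_B$. Divide the chain into
$$M=\Big\lfloor\min\Big\{\frac j{2\log_2(2Qk)},\sqrt k\Big\}\Big\rfloor$$
intervals of nearly equal length. Let $\Gamma$ project $\mathbb C^\Omega$ onto the functions of the $M$ interval particle numbers. As a matrix, $g_B$ has operator norm at most one. For $C_1$ large, it follows that
$$\|\Gamma g_B\|^2\le\operatorname{rank}\Gamma\le(2Qk)^M\le2^{j/2}\le\|F\|^2/6 .$$
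The projection $\Gamma$ is a product of commuting averages over the intervals. Apply Lemma 1(a) in each interval, and (7) with $L=2k/M$:
$$\frac{\|F\|^2}6\le\|(1-\Gamma)g_B\|^2\le\frac{CM}k\Big(\frac{k^3}{M^3}+k\Big)\eta\|F\|^2\le\frac{Ck^2}{M^2}\eta\|F\|^2 .$$
Thus $1/\eta\le C(k^2\log^2k/j^2+k)$, as required. ∎

We combine the scales through a convex trace functional. This is a matrix version of the idea behind average conductance and the spectral profile [17].

*Proof of Theorem 2:* Let $f(s)=\int_0^s\min\{t,4\}\,dt$. Let $h:[0,\infty)\to[0,1]$ be 2-Lipschitz, equal to one on $[1,2]$, and zero outside $[1/2,4]$. Then
$$f(s)-f(t)-f'(t)(s-t)\ge\tfrac12\big(f'(s)-f'(t)\big)^2\ge\tfrac18\big(h(s)-h(t)\big)^2 .$$
For positive semidefinite $X,Y$, sum this over pairs of eigenvalues, weighted by the squared overlaps of the eigenvectors. This gives Klein's inequality in the form
$$\operatorname{Tr}\big[f(X)-f(Y)-f'(Y)(X-Y)\big]\ge\tfrac18\|h(X)-h(Y)\|^2 .$$

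Let $X$ be the image of $2^j\sigma$ under one random step, and let $Y=\mathbb EX$. On averaging, the linear term vanishes. The right side is at least one eighth of the variance of $h(X)$. Put $F_j=h(2^j\sigma)$ and $\Psi_j(\sigma)=2^{-j}\operatorname{Tr}f(2^j\sigma)\in[0,4]$. By (12),
$$\Psi_j(\sigma)-\Psi_j(\mathcal G\sigma)\ge2^{-j-3}\big(\|F_j\|^2-\|\mathcal GF_j\|^2\big)\ge c\,2^{-j}\mathcal K(F_j).$$

Let $q_j(\sigma)$ be the sum of the eigenvalues of $\sigma$ in $(2^{-j},2^{1-j}]$. Then $\|F_j\|^2\ge2^{j-1}q_j(\sigma)$ and $\operatorname{rank}F_j\le2^{j+1}$. Either $q_j(\sigma)<k^{-2}$ or Lemma 3 applies. In both cases,
$$q_j(\sigma)\le k^{-2}+CT_j\big(\Psi_j(\sigma)-\Psi_j(\mathcal G\sigma)\big),\qquad1\le j\le j_* .$$
Summing over $j$ and telescoping in time,
$$\sum_{t<t_0}\sum_{j\le j_*}q_j(\mathcal G^t\sigma)\le Ct_0/k+Ck^2\log k .$$

Take $t_0$ to be a large multiple of $k^2\log k$. At some time $t<t_0$, the eigenvalues above $2^{-j_*}$ have total weight at most $1/2$. Hence $\mathcal G^{t_0}\sigma$ is a sum of two positive parts, one bounded by $k^CI_0/D$ and one of trace at most $1/2$.

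Repeat the argument on the second part. After $L$ rounds, there is a part $\sigma'\le2k^CI_0/D$ and a remainder of trace at most $2^{-L}$. By (14) and Cauchy–Schwarz,
$$\|\mathcal G^t\sigma'-(\operatorname{Tr}\sigma')I_0/D\|_1\le\sqrt{2k^C}\,e^{-ct/k^2}.$$
Choosing $L=O(\log(2/\varepsilon))$ and $t=O(k^2\log(k/\varepsilon))$ proves (2).

The last step follows the classical passage from total variation to separation distance [18]. The adjoint $\mathcal G^*$ corresponds to the inverse gates, so (2) holds for it too. For a unit vector $X\in\mathcal V_0$, let $\sigma_1=\mathcal G^{*n}(|X)(X|)$ and $\sigma_2=\mathcal G^n(|w)(w|)$. Then $\|\sigma_1-\sigma_2\|_1\le2\varepsilon$. The Fuchs–van de Graaf inequality gives $\|\sqrt{\sigma_1}\sqrt{\sigma_2}\|_1\ge1-\varepsilon$, so
$$(X,\mathcal W_{2n}X)=D\,\|\sqrt{\sigma_1}\sqrt{\sigma_2}\|^2\ge(1-\varepsilon)^2 .$$
Adjusting $C$ completes the proof. ∎

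## IV. Limits set by diffusion

**Definition 3 (Order).** An operator $X$ has *order* at most $s$ if $\langle x|X|y\rangle=0$ whenever $\sum_i|x_i-y_i|>2s$.

Such an operator moves at most $s$ particles, over arbitrary distances. Every function of the occupation numbers has order zero.

### A. Cat states

Let $x^-$ and $x^+$ be the patterns with all particles packed to the left and to the right. Put $\psi_\pm=(|x^-\rangle\pm|x^+\rangle)/\sqrt2$.

**Theorem 3 (Cost of sub-diffusive circuits).** Let $\nu$ be gapped and $1\le n\le ck^2$. After the circuit, perform any measurement whose effects have order at most $ck$. It may depend on the circuit. The expected total variation distance between the outcome distributions for $\psi_+$ and $\psi_-$ is at most $e^{-ck^3/n}$. Moreover, $\kappa_-(n)\le e^{-ck^3/n}$ for every observable of order at most $ck$.

By subadditivity of total variation, distinguishing the two states with constant advantage takes $\exp(\Omega(k^3/n))$ such runs. For $n=o(k^2)$, this is superpolynomial even in $d$.

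*Proof:* We use Davies' exponential weights [19]. Let $\Phi=\sum_jj\,\hat n_j$ and $\mathcal S(X)=e^{\theta\Phi/2}Xe^{\theta\Phi/2}$. On two sites, let $T(X)=\mathbb E\,uXu^\dagger$. Definition 1, applied to $F=|X)(\mathbb 1|$, shows that $T$ is the identity on invariant operators and has norm at most $1-\gamma$ on their complement.

By number conservation, conjugation by $\mathcal S$ replaces $T$ with $T_\theta=e^{\theta K}Te^{-\theta K}$, where $K(X)=\{\hat n_2,X\}/2$. For $|\theta|\le1$ we have $T_\theta=T+\theta[K,T]+O(\theta^2)$. Split $X=X_0+X_1$ into its invariant part and the rest. Since $(X_0,[K,T]X_0)=0$,
$$\|T_\theta X\|^2\le\|X\|^2-\gamma\|X_1\|^2+C|\theta|\,\|X_1\|\|X\|+C\theta^2\|X\|^2 .$$
Hence $\|T_\theta\|_\infty\le e^{C\theta^2}$. This bound is trivial for $|\theta|>1$. Multiplying over the gates and optimizing over $\theta$ gives
$$\mathbb E|\langle y|U|x\rangle|^2\le\inf_\theta e^{Cnk\theta^2-\theta(\Phi(y)-\Phi(x))}\le\exp\Big(-\frac{c(\Phi(y)-\Phi(x))^2}{nk}\Big).$$

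Let $\Lambda=(\Phi(x^+)-\Phi(x^-))/3$, which is at least $ck^2$. Let $\Pi_\pm$ project onto the patterns with $|\Phi-\Phi(x^\pm)|\le\Lambda$, and put $\epsilon_\pm=\|(1-\Pi_\pm)U|x^\pm\rangle\|$. Then $\mathbb E\epsilon_\pm^2\le d\,e^{-ck^3/n}$.

Every operator $X$ of order less than $\Lambda/k$ has $\Pi_-X\Pi_+=0$. For effects $E_z$ of such order, Cauchy–Schwarz bounds the total variation distance by
$$\sum_z|\langle x^-|U^\dagger E_zU|x^+\rangle|\le\epsilon_-+\epsilon_+ .$$
Similarly, the contrast of $\psi_\pm$ for the observable $w$ is at most $2D\,\mathbb E(\epsilon_-+\epsilon_+)^2$. All powers of $d$ are absorbed into the exponential when $n/k^2$ is small enough. ∎

### B. The logarithm is necessary

For the classical exclusion process, the factor $\log k$ in the mixing time comes from the slowest density mode [20]. Here the initial operator is fixed, and it produces no macroscopic displacement of that mode. We detect the missing relaxation in an exponential moment instead.

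**Theorem 4 (Optimality of the depth).** Let the gates be Haar gates. Let $w$ have order at most $k^{1/3}$ and obey $\|w\|_\infty^2\le k^p/d$, with $p$ fixed. If $k$ is sufficiently large and $1\le n\le k^2\log k/200$, there are patterns $x\ne y$ for which the pure states $(|x\rangle\pm|y\rangle)/\sqrt2$ have contrast at most $\exp(-ck^{1/20})$. In particular, $\kappa_-(n)\le\exp(-ck^{1/20})$.

*Proof:* Put
$$\varphi(j)=\cos\frac{\pi(j-1/2)}k,\qquad\theta=k^{-9/20},\qquad P(x,y)=\mathbb E|\langle x|w_U|y\rangle|^2 .$$
We will show that
$$\sum_{x,y}P(x,y)\,e^{\theta\langle\varphi,x-y\rangle}\le C\exp\Big(\frac\chi2\big(k^{1/10}-k^{1/20}\big)\Big).\tag{15}$$

First we check that this suffices. We have $\sum_j\varphi(j)=0$ and $\|\varphi\|^2=k/2$. Under $\mu^{\otimes k}$, the mean of $e^{\pm\theta\langle\varphi,x\rangle}$ is therefore $\exp(\chi k^{1/10}/4+o(1))$. The corresponding tilted measure has mean particle number $N+O(k^{1/10})$, so it gives $\Omega$ probability at least $c/\sqrt k$. Hence
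$$d^{-2}\sum_{x\ne y}e^{\theta\langle\varphi,x-y\rangle}\ge\frac ck\,e^{\chi k^{1/10}/2},$$
the omitted terms with $x=y$ contributing only $1/d$. By (15), some $x\ne y$ has $d^2P(x,y)\le Ck\,e^{-\chi k^{1/20}/2}$. The contrast in question is at most $2d^2P(x,y)$.

*Step 1: a martingale.* Condition on the choice of layers. Consecutive Haar layers on the same bonds merge, so we may assume that the layers alternate, with $n$ possibly reduced. Number them in the order in which they act on $w$.

View $\mathcal V$ as a quantum system with initial state $|w)$. Measure all $Z(j)=x_j-y_j$ at the start and after each layer, obtaining vectors $Z_0,\dots,Z_n$. Dephasing in $Z$ commutes with each averaged layer, because Haar gates absorb on-site phase rotations. So these measurements do not change the unconditional distribution of $(x,y)$ at any time.

Put $\varphi_n=\varphi$, and obtain $\varphi_{t-1}$ by averaging $\varphi_t$ over each bond of layer $t$. Assign the label $l$ to the sites of bond $(l,l+1)$, and the labels $0$ and $k$ to unpaired end sites. For $t\le n$, induction shows that $\varphi_{t-1}$ equals
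$$\cos\frac\pi{2k}\,\cos^{n-t}\frac\pi k\,\cos\frac{\pi l}k$$
on the sites with label $l$ in layer $t$. Since $\pi^2/200<1/20$, this gives $\|\varphi_0\|^2\ge\frac k2k^{-1/20}$.

Let $M_t=\langle\varphi_t,Z_t\rangle$. The left side of (15) is $\mathbb Ee^{\theta M_n}$, and $\theta|M_0|\le1$ by the assumption on the order. Number conservation gives
$$M_t-M_{t-1}=\sum_{l\in\text{layer }t}\delta_{t,l}\,\xi_{t,l},$$
where $\delta_{t,l}=(\varphi_t(l)-\varphi_t(l+1))/2$ and $\xi_{t,l}=Z_t(l)-Z_t(l+1)$. Here $|\delta_{t,l}|\le\pi/k$ and
$$4\sum_{t,l}\delta_{t,l}^2=2\big(\|\varphi_n\|^2-\|\varphi_0\|^2\big)\le k\big(1-k^{-1/20}\big).\tag{16}$$

Haar gates also absorb swaps. Given the past, the law of the $\xi_{t,l}$ is therefore invariant under independent sign changes. So $M_t$ is a martingale, and for all real $s$,
$$\mathbb E\big[e^{s(M_t-M_{t-1})}\mid\text{past}\big]\le e^{Cs^2/k}.\tag{17}$$

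*Step 2: its variance.* Divide time into windows of $\tau=\lceil k^{3/2}\rceil$ steps, the last possibly shorter. Within a window, let $\sigma_t$ be the state after layer $t$, conditioned only on the record up to the start of the window. Let $V$ be the sum over windows of the conditional variances of the window increments of $M$. With $\zeta_l=x_l-x_{l+1}$ and $\zeta'_l=y_l-y_{l+1}$,
$$V=\sum_{t,l}\delta_{t,l}^2\,\big\langle\zeta_l^2+\zeta_l'^2-2\zeta_l\zeta'_l\big\rangle_{\sigma_t}.\tag{18}$$

Consider first the squares. The bonds of a layer are disjoint. By Hoeffding's inequality, the event
$$\sum_l\delta_{t,l}^2(\zeta_l^2-2\chi)>k^{-5/4}$$
has probability at most $e^{-c\sqrt k}$ under $\mu^{\otimes k}$, and hence under the uniform measure on $\Omega$. The unconditional marginal of $x$ is $\mathbb E\langle x|w_U^2|x\rangle\le k^p/d$ at all times, and the same holds for $y$.

Apply Markov's inequality and a union bound over $t$. Outside an exceptional set of records of probability $e^{-c\sqrt k}$, this event and its analogue for $y$ have probability at most $1/k$ in every $\sigma_t$. The squares then contribute at most $4\chi\sum\delta_{t,l}^2+Cnk^{-5/4}$ to (18).

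We now show that the cross term is almost nonnegative, for every record. The reduced state of $\sigma_t$ on a bond of layer $t$ has the form (8). The $A$ term does not contribute to $\langle\zeta_l\zeta'_l\rangle$, because $\zeta_l$ sums to zero in each number sector. Define the one-site operator $O^{ab}=|b,b)(a,a|$ on the tensor product of one-site operator spaces, which contains $\mathcal V$. Then
$$\langle\zeta_l\zeta'_l\rangle=\sum_{a\ne b}(a-b)^2B_{a+b,a+b}=\sum_{a\ne b}(a-b)^2\big\langle O^{ab}_lO^{ab\dagger}_{l+1}\big\rangle .$$

Put $\epsilon_t=\|\sigma_{t+1}-\sigma_t\|_1$, continuing the evolution by one layer at the end of the window. Every adjacent swap fixes $\sigma_t$ or $\sigma_{t+1}$, so it moves $\sigma_t$ by at most $2\epsilon_t$ in trace norm. Take an interval of $\ell=\lceil k^{1/8}\rceil$ sites containing the bond. Within it, all $\langle O_iO_j^\dagger\rangle$ with $i\ne j$ agree up to $C\ell\epsilon_t$. Expanding $\langle(\sum_iO_i)(\sum_iO_i)^\dagger\rangle\ge0$ yields
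$$\langle\zeta_l\zeta'_l\rangle_{\sigma_t}\ge-C\big(1/\ell+\ell\epsilon_t\big).$$

A Haar layer is an average over a group. The increase of von Neumann entropy from $\sigma_t$ to $\sigma_{t+1}$ therefore equals their relative entropy, which is at least $\epsilon_t^2/2$ by Pinsker's inequality. Over a window, $\sum\epsilon_t^2\le Ck$, and so $\sum\epsilon_t\le C\sqrt{\tau k}$. The cross terms thus contribute at most $C\tau k^{-9/8}$ per window. With (16), outside the exceptional set,
$$V\le\chi k\big(1-k^{-1/20}\big)+Ck^{7/8}\log k .\tag{19}$$

*Step 3: the exponential moment.* By (17), a window increment $\Delta$ is conditionally centred and sub-Gaussian with variance proxy $C\tau/k$. Since $\theta^2\tau/k=O(k^{-2/5})$, a Taylor expansion gives
$$\mathbb E[e^{\theta\Delta}\mid\text{past}]\le\exp\Big(\frac{\theta^2}2\mathbb E[\Delta^2\mid\text{past}]+Ck^{-3/5}\Big).$$
There are $O(\sqrt k\log k)$ windows, so $\mathbb E\exp(\theta M_n-\theta^2V/2)\le C$.

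As $\theta^2k^{7/8}\log k\to0$, inequality (19) bounds the contribution of the non-exceptional records by the right side of (15). By (17) and Cauchy–Schwarz, the exceptional records contribute at most $\exp(Ck^{1/10}\log k-c\sqrt k)$. This proves (15). ∎

### C. Tight frames need cubic depth

**Theorem 5 (Depth of tight frames).**

(a) For gapped gates and any observable, $\|\mathcal W_n-\mathbb 1\|_\infty\le D\,e^{-cn/k^2}$.

(b) Let the gates be Haar gates. Let $v$ be a number-conserving Hermitian operator on two adjacent sites, traceless in each two-site number sector, with $\|v\|_\infty\le1$. Regard it as an operator on $\mathcal H$. Then, for $n\ge1$,
$$\kappa_+(n)\ge c\,k^{-6}\,d\,(v,w)^2\cos^{4n}\frac\pi{2k}.$$
In particular, if $|(v,w)|\ge1$ for some such $v$, then the least depth with $\kappa_+(n)\le2$ is $\Theta(k^3)$.

*Proof:* Part (a) is (14) applied to $F=|w)(w|-I_0/D$.

For (b), let $\Phi=\sum_j\varphi(j)\hat n_j$, with $\varphi$ as above. It is traceless, and $\|\Phi\|^2\le Ck^2d$. One averaged step multiplies it by $\cos^2(\pi/2k)$. Write $U=U_n\cdots U_1$. Jensen's inequality over the first $n-1$ steps gives
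$$\mathbb E(w_U,\Phi)^2\ge\cos^{4n}\frac\pi{2k}\;\mathbb E(w,U_n\Phi U_n^\dagger)^2 .$$

With probability $1/2$, the last layer contains the bond $(l,l+1)$ that supports $v$. The gates of this layer contribute independent summands to $(w,U_n\Phi U_n^\dagger)$. The random part of the summand from this bond is $\delta\,(w,u(\hat n_l-\hat n_{l+1})u^\dagger)$, where
$$\delta=\sin\frac\pi{2k}\,\sin\frac{\pi l}k\ge\frac2{k^2}.$$

Let $d_s$ be the dimension of the two-site sector with $s$ particles, and let $m_s$ be the block of $\hat n_l-\hat n_{l+1}$ in it. Let $w_s$ be the traceless part of the same block of the two-site partial trace of $w$. By Schur orthogonality, the summand has variance
$$\delta^2\sum_{s:\,d_s>1}\frac{\|m_s\|^2\|w_s\|^2}{d_s^2-1}\ge c\,\delta^2(v,w)^2 .$$
Finally, $\kappa_+(n)\ge D\,\mathbb E(w_U,\Phi)^2/\|\Phi\|^2$. ∎

## V. Optical lattice systems

The first Fourier coefficient of the quasi-momentum distribution, as recorded by time-of-flight imaging [1], gives the expectation value of
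$$w=\frac h{\|h\|},\qquad h=\sum_lh_l,\qquad h_l=\hat b_l^\dagger\hat b_{l+1}+\hat b_{l+1}^\dagger\hat b_l .$$
The $h_l$ are traceless and mutually orthogonal, and $\|h_l\|^2=\Theta(d)$ by the assumption on the filling. Hence $w$ has order one, $\|w\|_\infty^2\le Ck/d$, and $(h_1,w)^2\ge cd/k$. All our theorems apply. For Haar gates they give the following picture.

| Depth $n$ | Behaviour of the scheme |
|---|---|
| $n\le ck^2$ | Two pure states have contrast at most $e^{-ck^3/n}$. |
| $n\le k^2\log k/200$ | Two pure states have contrast at most $e^{-ck^{1/20}}$. |
| $n\ge Ck^2\log k$ | All contrasts are at least $1/2$. With high probability, $O(rd\log^3d)$ expectation values recover a given state of rank $r$. |
| $n\le ck^3$ | The upper frame bound is still at least $d$. |
| $n\ge Ck^3$ | The frame is tight up to error $1/d$. |

Between depths $Ck^2\log k$ and $ck^3$, the sampling operator thus has an exponentially large condition number. Nevertheless, the shot-noise bound (1) is within a factor of two of its value for a Haar-random unitary on the whole sector.

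The first, third and last rows hold for every gapped ensemble. They apply to the double-well gates of Ref. [1] whenever those satisfy Definition 1. This is a condition on two sites, which we have not checked for particular experimental parameters.

## VI. Conclusion

For the number-conserving scheme of Ref. [1] with Haar gates and the nearest-neighbour time-of-flight observable, stable tomography has depth $\Theta(k^2\log k)$, while tight frames have depth $\Theta(k^3)$. The two scales differ because slow density modes make some features of the state much easier to see than they would be under a Haar-random unitary. This spoils tightness but does not harm reconstruction.

Several questions remain. For general gapped gates, our bounds on the depth are $\Omega(k^2)$ and $O(k^2\log k)$. Our lower bounds concern signal strength and copy number, so they do not exclude recovery from exact expectation values at smaller depth. They also do not cover the full correlations of single-shot time-of-flight images, whose effects have high order. Finally, a planned sequence of swaps moves particles ballistically and falls outside our circuit model. It would be useful to know whether such a sequence, combined with random gates, gives stable single-observable tomography at linear depth.
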